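\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Lyapunov Proof of Stabilization for a Flexible Beam with Tip Mass and Control Matched Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of a theorem of Z.-D. Mei on output feedback stabilization of an Euler-Bernoulli beam with tip mass. For a continuous internal uncertainty and a bounded or square integrable external disturbance, both matched with the control, the theorem states that Mei's closed-loop system is well-posed, the beam decays exponentially, and the disturbance estimator stays bounded. The original proof rests on spectral asymptotics and four Riesz bases. We replace these by one multiplier inequality, used twice. It gives an explicit equivalent inner product in which the system formed by the beam and its state estimation error is dissipative. The tip mass and the gains are arbitrary positive numbers. The same argument proves Mei's stabilization theorem with one measurement in the absence of disturbance.

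\medskip
\noindent{\bf Key words:} Beam equation, tip mass, disturbance estimator, exponential stability, multiplier method.
\end{abstract}

\section{Introduction}

The subject of this paper is a clamped beam which carries a mass $m>0$ at its free end, where a control force $u$ and an unknown force $F$ act. Its displacement $w$ obeys
\begin{equation}\label{plant}
\left\{\begin{array}{l}
w_{tt}(x,t)+w_{xxxx}(x,t)=0,\quad x\in(0,1),\ t>0,\\
w(0,t)=w_x(0,t)=w_{xx}(1,t)=0,\\
-w_{xxx}(1,t)+mw_{tt}(1,t)=u(t)+F(t).
\end{array}\right.
\end{equation}
Here $F(t)=v(w(\cdot,t),w_t(\cdot,t))+d(t)$. The internal uncertainty $v:H^2(0,1)\times L^2(0,1)\to\R$ is continuous, and the external disturbance $d$ belongs to $L^\infty(0,\infty)$ or to $L^2(0,\infty)$. Only $w_{xx}(0,t)$ and $w(1,t)$ are measured.

All functions are real valued. We write $\|\cdot\|$ for the norm of $L^2=L^2(0,1)$, and put $H^k=H^k(0,1)$,
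\[
H_L^2=\{f\in H^2: f(0)=0\},\qquad H_E^2=\{f\in H^2_L: f'(0)=0\}.
\]

For $F=0$, Conrad and Morg\"ul \cite{CM} proved by multipliers that the collocated feedback $u=-\alpha w_t(1,t)+\beta w_{xxxt}(1,t)$, with $\alpha,\beta>0$, is exponentially stabilizing. Guo \cite{Guo} established the Riesz basis property of that closed loop. For $m=0$ and $F=0$, Guo, Wang and Yang \cite{GWY} stabilized the beam from the non-collocated measurement $w_{xx}(0,t)$ by means of an observer, again using a Riesz basis. The error of such an observer is damped only through a bending moment. Beams with this kind of damping have been treated by resolvent estimates \cite{CKMWW} and by spectral analysis \cite{GY,Zhou}.

For $F\ne0$, Mei \cite{Mei} built on the disturbance estimators of \cite{FG,ZF} to design an output feedback for (\ref{plant}). The main theorem, \cite[Theorem 3.3]{Mei}, asserts that the closed loop is well-posed, that $w$ decays exponentially, and that the estimator is bounded. Its proof constructs a Riesz basis for each of two error systems and takes a third from \cite{Guo}. A fourth, for the beam coupled with an error system, is obtained from Bari's theorem. The reason given in \cite[Section 3]{Mei} for this route is the apparent difficulty of making the coupled operator dissipative by a change of inner product. We know of no other proof of the theorem. Abstract results on observer-based control and disturbance rejection for boundary control systems appear in \cite{FP,HP}. The cascade result \cite[Proposition 2.11]{FP} assumes the stability of both subsystems and the well-posedness of the maps linking them, and for (\ref{plant}) the work lies in those properties.

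We prove Mei's theorem under its original hypotheses, using only integration by parts and basic semigroup theory. {\it There are three points: 1) we measure the energy of the estimated state $y$ instead of that of $w$, which moves the coupling from the shear force at $x=1$ to the slope at $x=0$; 2) we use the multipliers $(x\pm1)[y_x(x,t)-y_x(0,t)]$, in which subtracting the slope removes the uncontrolled shear force at $x=0$; 3) we bound the lower order terms by applying the energy identity to a time primitive of the solution, so that no compactness or unique continuation argument is needed.}

Several ingredients are borrowed. The controller, the error variables, and the final passage from the linear systems to the nonlinear one are from \cite{Mei}. The tip variable $\eta$ and its weight in the energy are from \cite{CM}. Our multipliers modify the classical multiplier $xy_x$ of \cite{CDKP}. It is standard in observer design to work with the estimate and the error, and to give the error a large weight; see for example \cite{KGBS}. Time primitives are a familiar device in the multiplier method \cite{Lions}, and Lemma \ref{semigroup}(ii) is the elementary case of Datko's theorem \cite{Datko}.

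Section 2 recalls the controller, proves the multiplier inequality, and applies it to the error systems. Section 3 constructs the Lyapunov function and proves the main theorem. Section 4 contains concluding remarks, and the appendix treats the case without disturbance.

\section{Disturbance estimator and error systems}

Fix $\alpha,\beta,c,\gamma>0$. The letter $C$ denotes positive constants depending only on these numbers and on $m$. The disturbance estimator of \cite{Mei} is
\begin{equation}\label{estimator}
\left\{\begin{array}{l}
l_{tt}+l_{xxxx}=0,\qquad l(0,t)=l_{xx}(1,t)=0,\\
l_{xx}(0,t)=cl_{xt}(0,t)+\gamma l_x(0,t)+w_{xx}(0,t),\\
-l_{xxx}(1,t)+ml_{tt}(1,t)=u(t),\\
z_{tt}+z_{xxxx}=0,\qquad z(0,t)=z_{xx}(1,t)=0,\\
z_{xx}(0,t)=cz_{xt}(0,t)+\gamma z_x(0,t),\\
z(1,t)=l(1,t)-w(1,t),
\end{array}\right.
\end{equation}
and the control law is
\begin{equation}\label{control}
u(t)=-z_{xxx}(1,t)+mz_{tt}(1,t)-\alpha(l-z)_t(1,t)+\beta(l-z)_{xxxt}(1,t).
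\end{equation}
Besides the three displacements and velocities, the closed loop has two scalar states,
\begin{equation}\label{scalars}
\eta(t)=-l_{xxx}(1,t)+z_{xxx}(1,t)+\frac m\beta w_t(1,t),\qquad \mu(t)=m[l_t(1,t)-w_t(1,t)].
\end{equation}

By a {\it solution} of the closed-loop system we mean a triple
\[
(w,l,z)\in C([0,\infty);H_E^2\times H_L^2\times H_L^2)\cap C^1([0,\infty);(L^2)^3)
\]
which satisfies (\ref{plant}), (\ref{estimator}) and (\ref{control}) in the sense of distributions, and for which $\eta$ and $\mu$ are continuous on $[0,\infty)$. (The last requirement is automatic; see Remark \ref{data}.) The boundary traces are understood as follows. For $\rho\in C_c^\infty(0,\infty)$ put $w_\rho=\int_0^\infty\rho(t)w(\cdot,t)dt$. The beam equation says that $w_\rho^{(4)}=-w_{\rho''}$, so $w_\rho\in H^4$. Then $w_{xxx}(1,\cdot)$ is the distribution $\rho\mapsto w_\rho'''(1)$, and likewise for the other traces.

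Introduce the estimated state $y$ and the errors $p,q$ by
\begin{equation}\label{change}
y=l-z,\quad p=w-y,\quad q=l-w,\qquad\mbox{so that}\qquad w=y+p,\quad l=w+q,\quad z=p+q.
\end{equation}
Taking the corresponding linear combinations of the equations, we see that the closed loop is equivalent to the following system. Both $\xi=p$ and $\xi=q$ satisfy
\begin{equation}\label{error}
\xi_{tt}+\xi_{xxxx}=0,\quad \xi(0,t)=\xi_{xx}(1,t)=0,\quad \xi_{xx}(0,t)=c\xi_{xt}(0,t)+\gamma\xi_x(0,t),
\end{equation}
with the respective tip conditions
\begin{equation}\label{tips}
p(1,t)=0,\qquad mq_{tt}(1,t)=q_{xxx}(1,t)-F(t),
\end{equation}
and $y$ satisfies
\begin{equation}\label{estimate}
\left\{\begin{array}{l}
y_{tt}+y_{xxxx}=0,\quad y(0,t)=y_{xx}(1,t)=0,\quad y_x(0,t)=-p_x(0,t),\\
-y_{xxx}(1,t)+my_{tt}(1,t)=-\alpha y_t(1,t)+\beta y_{xxxt}(1,t).
\end{array}\right.
\end{equation}
The last line is the tip equation of $l$ with (\ref{control}) inserted. In these variables $\mu=mq_t(1,t)$ and $\eta=-y_{xxx}(1,t)+\frac m\beta y_t(1,t)$, so that line can be written as
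\begin{equation}\label{etaeq}
\beta\dot\eta=-\eta-\Big(\alpha-\frac m\beta\Big)y_t(1,t).
\end{equation}

We first record the standard semigroup facts that will be used.

\begin{lemma}\label{semigroup}
Let $H$ be a Hilbert space and let $A:D(A)\subset H\to H$ be a linear bijection with bounded inverse, such that $\langle AX,X\rangle_H\le0$ for all $X\in D(A)$.

{\rm(i)} $A$ generates a $C_0$-semigroup of contractions.

{\rm(ii)} If there is a constant $K$ with $\int_0^\infty\|e^{At}X\|_H^2dt\le K\|X\|_H^2$ for all $X\in D(A)$, then the semigroup is exponentially stable.

{\rm(iii)} Let $X_0\in H$ and $b\in L^1_{loc}([0,\infty);H)$. Then
\[
X(t)=e^{At}X_0+\int_0^te^{A(t-\tau)}b(\tau)d\tau
\]
is the only function in $C([0,\infty);H)$ with $X(0)=X_0$ that solves $\dot X=AX+b$ in the sense of distributions. This means that $X_\rho\in D(A)$ and $-X_{\rho'}=AX_\rho+b_\rho$ for all $\rho\in C_c^\infty(0,\infty)$.
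\end{lemma}

\begin{proof}
By the Lumer-Phillips theorem \cite[Section 1.4]{Pazy}, a dissipative operator $A$ in a Hilbert space is densely defined and generates a contraction semigroup if $\lambda-A$ is onto for some $\lambda>0$. Here $\lambda-A=(\lambda A^{-1}-I)A$ is onto for small $\lambda$, which gives (i).

In (ii) the integrand is nonincreasing, so $t\|e^{At}X\|_H^2\le K\|X\|_H^2$. Thus $e^{At}$ has norm less than one for $t>K$.

In (iii) the equation is equivalent to $A^{-1}X(t)=A^{-1}X_0+\int_0^t(X+A^{-1}b)d\tau$. The stated function satisfies this by Fubini's theorem and the identity $A^{-1}e^{At}=A^{-1}+\int_0^te^{A\tau}d\tau$. If $Y$ is the difference of two solutions, then $A^{-1}Y$ is a classical solution of the homogeneous equation with zero initial value, so it vanishes.
\end{proof}

We shall repeatedly use Green's formula: if $f\in H^4$, $f''(1)=0$ and $h\in H_L^2$, then
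\begin{equation}\label{green}
\int_0^1f^{(4)}h\,dx=\int_0^1f''h''dx+f'''(1)h(1)+f''(0)h'(0).
\end{equation}
For $(f,g)\in H_L^2\times L^2$ and $a=\pm1$, define
\[
E(f,g)=\frac12\big(\|f''\|^2+\|g\|^2\big),\qquad R_a(f,g)=\int_0^1(x+a)[f'(x)-f'(0)]g(x)dx.
\]
Since $|x+a|\le2$ and $|f'(x)-f'(0)|\le\|f''\|$, we have
\begin{equation}\label{RE}
|R_a|\le2E.
\end{equation}

\begin{lemma}\label{multiplier}
Let $f\in H^4\cap H_L^2$ with $f''(1)=0$, let $g\in H_L^2$, and let $a=\pm1$. Denote by $\dot E$ and $\dot R_a$ the derivatives of $E$ and $R_a$ at $(f,g)$ in the direction $(g,-f^{(4)})$. Then
\begin{align}
\dot E&=-f'''(1)g(1)-f''(0)g'(0),\label{Edot}\\
\dot R_a&\le-\frac12E-\frac a2f''(0)^2+4g'(0)^2+\frac{1+a}2\big[g(1)^2+f'''(1)^2\big].\label{Rdot}
\end{align}
\end{lemma}

\begin{proof}
Formula (\ref{green}) with $h=g$ gives (\ref{Edot}). Now take $h=(x+a)[f'-f'(0)]$. Then $h(0)=0$, $h'(0)=af''(0)$ and $h''=2f''+(x+a)f'''$, so that $\int_0^1f''h''dx=\frac32\|f''\|^2-\frac a2f''(0)^2$. By (\ref{green}),
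\[
-\int_0^1hf^{(4)}dx=-\frac32\|f''\|^2-\frac a2f''(0)^2-f'''(1)h(1).
\]
Since $g(0)=0$, we also have
\[
\int_0^1(x+a)[g'-g'(0)]g\,dx=-\frac12\|g\|^2+\frac{1+a}2g(1)^2-g'(0)\int_0^1(x+a)g\,dx.
\]
The two left-hand sides add up to $\dot R_a$. As $|h(1)|\le(1+a)\|f''\|$, the last terms on the right satisfy
\[
|f'''(1)h(1)|\le\|f''\|^2+\frac{1+a}2f'''(1)^2,\qquad
\Big|g'(0)\int_0^1(x+a)g\,dx\Big|\le\frac14\|g\|^2+4g'(0)^2.
\]
This proves (\ref{Rdot}).
\end{proof}

We treat the two error systems together, with the index $\sigma=0$ for the pinned tip and $\sigma=1$ for the tip mass. Let $\mathbf K_1=H_L^2\times L^2\times\R$, with
\[
\|(\phi,\psi,\mu)\|_{\mathbf K}^2=\|\phi''\|^2+\|\psi\|^2+\gamma\phi'(0)^2+\mu^2/m,
\]
and let $\mathbf K_0$ be its closed subspace defined by $\phi(1)=\mu=0$. Set
\begin{align*}
&A_\sigma(\phi,\psi,\mu)=(\psi,-\phi^{(4)},\sigma\phi'''(1)),\\
&D(A_\sigma)=\{(\phi,\psi,\mu)\in\mathbf K_\sigma:\ \phi\in H^4,\ \psi\in H_L^2,\ \mu=m\psi(1),\\
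&\hspace{5.3cm}\phi''(1)=0,\ \phi''(0)=c\psi'(0)+\gamma\phi'(0)\}.
\end{align*}
Note that $\psi(1)=0$ on $D(A_0)$, so $A_0$ takes its values in $\mathbf K_0$.

\begin{lemma}\label{errors}
For $\sigma=0,1$, the operator $A_\sigma$ generates an exponentially stable contraction semigroup on $\mathbf K_\sigma$, and $A_\sigma^{-1}$ is bounded from $\mathbf K_\sigma$ into $H^4\times H^2\times\R$.
\end{lemma}

\begin{proof}
{\bf Step 1.} We prove generation. For $Z=(\phi,\psi,\mu)\in D(A_\sigma)$, identity (\ref{Edot}) gives
\begin{equation}\label{diss}
\langle A_\sigma Z,Z\rangle_{\mathbf K}=(\sigma-1)\phi'''(1)\psi(1)-[\phi''(0)-\gamma\phi'(0)]\psi'(0)=-c\psi'(0)^2.
\end{equation}
The equation $A_\sigma Z=(\phi_1,\psi_1,\mu_1)\in\mathbf K_\sigma$ means that $\psi=\phi_1$, $\mu=m\phi_1(1)$ and
\[
\phi^{(4)}=-\psi_1,\qquad\phi(0)=\phi''(1)=0,\qquad\phi''(0)-\gamma\phi'(0)=c\phi_1'(0),
\]
together with $\phi(1)=0$ if $\sigma=0$, or $\phi'''(1)=\mu_1$ if $\sigma=1$. After four integrations, this is a system of four linear equations for the coefficients of a cubic polynomial. For zero data, (\ref{green}) with $f=h=\phi$ gives $\|\phi''\|^2+\gamma\phi'(0)^2=0$, so $\phi=0$. Hence the system is uniquely solvable and $A_\sigma^{-1}$ is bounded as stated. Lemma \ref{semigroup}(i) applies.

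{\bf Step 2.} We estimate the traces at $x=0$. Let $Z_0\in D(A_\sigma)$ and $Z(t)=e^{A_\sigma t}Z_0=(\xi,\xi_t,\mu)$. By (\ref{diss}),
\[
2c\int_0^\infty\xi_{xt}(0,t)^2dt\le\|Z_0\|_{\mathbf K}^2.
\]
The function $A_\sigma^{-1}Z(t)=e^{A_\sigma t}A_\sigma^{-1}Z_0$ is also a classical trajectory, and its first component $\widetilde\xi$ satisfies $\widetilde\xi_t=\xi$. For this trajectory the same inequality reads $2c\int_0^\infty\xi_x(0,t)^2dt\le\|A_\sigma^{-1}Z_0\|_{\mathbf K}^2$. Together with the last condition in (\ref{error}), this shows that for every $Z_0\in D(A_\sigma)$,
\begin{equation}\label{traces}
\int_0^\infty\big[\xi_{xt}(0,t)^2+\xi_x(0,t)^2+\xi_{xx}(0,t)^2\big]dt\le C\|Z_0\|_{\mathbf K}^2.
\end{equation}

{\bf Step 3.} We estimate the whole state. For $a=-1$, inequality (\ref{Rdot}) has no terms at $x=1$. Integrating it in time, and using (\ref{traces}) and $|R_{-1}|\le2E\le\|Z_0\|_{\mathbf K}^2$, we obtain
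\begin{equation}\label{interior}
\int_0^\infty E(\xi,\xi_t)dt\le C\|Z_0\|_{\mathbf K}^2.
\end{equation}
If $\sigma=0$, then $\mu=0$. If $\sigma=1$, then $\widetilde\xi_{xxxx}=-\xi_t$ and $\widetilde\xi_{xxx}(1,t)=\mu(t)$, so (\ref{green}) with $f=\widetilde\xi$ and $h=x$ gives
\[
\mu(t)=-\widetilde\xi_{xx}(0,t)-\int_0^1x\xi_t\,dx.
\]
By (\ref{traces}) for the initial value $A_1^{-1}Z_0$, and by (\ref{interior}), we get $\int_0^\infty\mu^2dt\le C\|Z_0\|_{\mathbf K}^2$. In both cases $\int_0^\infty\|Z(t)\|_{\mathbf K}^2dt\le C\|Z_0\|_{\mathbf K}^2$, and Lemma \ref{semigroup}(ii) finishes the proof.
\end{proof}

\section{Stability of the closed-loop system}

We now couple the beam with an error system. Put $\kappa=\beta^2/(m+\alpha\beta)$ and $\mathcal X_\sigma=H_E^2\times L^2\times\R\times\mathbf K_\sigma$. For $X=(f,g,\eta,Z)\in\mathcal X_\sigma$, with $Z=(\phi,\psi,\mu)$, let
\[
\|X\|_{\mathcal X}^2=\|f''\|^2+\|g\|^2+\kappa\eta^2+\|Z\|_{\mathbf K}^2,\qquad y_0=f-\phi,\qquad y_1=g-\psi.
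\]
Thus $(f,g)$ stands for $(w,w_t)$ and $(y_0,y_1)$ for $(y,y_t)$. In accordance with (\ref{etaeq}), define
\begin{align*}
&\mathcal G_\sigma X=\Big(g,\ -f^{(4)},\ -\frac1\beta\Big[\eta+\Big(\alpha-\frac m\beta\Big)y_1(1)\Big],\ A_\sigma Z\Big),\\
&D(\mathcal G_\sigma)=\Big\{X\in\mathcal X_\sigma:\ f\in H^4,\ g\in H_E^2,\ Z\in D(A_\sigma),\\
&\hspace{4.3cm}f''(1)=0,\ \eta=-y_0'''(1)+\frac m\beta y_1(1)\Big\}.
\end{align*}
Apart from the component $\mu=0$, the operator $\mathcal G_0$ is the operator $\mathcal A_1$ of \cite{Mei}. The case $\sigma=0$ of the next theorem is therefore \cite[Theorem 3.1]{Mei}. The case $\sigma=1$ is used in the appendix.

\begin{theorem}\label{linear}
For all $m,\alpha,\beta,c,\gamma>0$ and $\sigma=0,1$, the operator $\mathcal G_\sigma$ is dissipative in an equivalent inner product on $\mathcal X_\sigma$, and it generates an exponentially stable $C_0$-semigroup.
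\end{theorem}

\begin{proof}
{\bf Step 1.} We construct the inner product. Put
\[
\varepsilon=\frac{\min\{\beta,m\alpha\}}{2(m+\alpha\beta)},\qquad N=\frac1c\Big(4\varepsilon+\frac1{2\varepsilon}\Big),
\]
and consider the quadratic form
\begin{equation}\label{V}
V(X)=E(y_0,y_1)+\varepsilon R_1(y_0,y_1)+\frac\kappa2\eta^2+\frac N2\|Z\|_{\mathbf K}^2.
\end{equation}
Since $\min\{\beta,m\alpha\}\le\sqrt{m\alpha\beta}\le(m+\alpha\beta)/2$, we have $\varepsilon\le1/4$, and hence $|\varepsilon R_1|\le E/2$ by (\ref{RE}). As $(f,g)=(y_0,y_1)+(\phi,\psi)$, the triangle inequality gives $C^{-1}\|X\|_{\mathcal X}^2\le V(X)\le C\|X\|_{\mathcal X}^2$. So $V(X)=\langle X,X\rangle_V$ for an equivalent inner product $\langle\cdot,\cdot\rangle_V$.

{\bf Step 2.} We prove dissipativity. Let $X\in D(\mathcal G_\sigma)$, and let a dot denote the derivative at $X$ in the direction $\mathcal G_\sigma X$, so that $\dot V=2\langle\mathcal G_\sigma X,X\rangle_V$. Write $s=-y_0'''(1)$ and $r=y_1(1)$. Then $\beta\eta=\beta s+mr$ and $\beta\dot\eta=-(s+\alpha r)$, whence
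\[
\kappa\eta\dot\eta=-sr-\frac{\beta s^2+m\alpha r^2}{m+\alpha\beta}\le-sr-2\varepsilon(s^2+r^2).
\]
Lemma \ref{multiplier} applies to $(y_0,y_1)$, and $y_1'(0)=-\psi'(0)$ because $g'(0)=0$. Therefore
\begin{align*}
\dot E&=sr+y_0''(0)\psi'(0)\le sr+\frac\varepsilon2y_0''(0)^2+\frac1{2\varepsilon}\psi'(0)^2,\\
\varepsilon\dot R_1&\le-\frac\varepsilon2E-\frac\varepsilon2y_0''(0)^2+4\varepsilon\psi'(0)^2+\varepsilon(s^2+r^2).
\end{align*}
By (\ref{diss}), the last term of (\ref{V}) has derivative $-Nc\,\psi'(0)^2$. Adding the four contributions, we find
\begin{equation}\label{Vdot}
\dot V\le-\frac\varepsilon2E(y_0,y_1)-\varepsilon(s^2+r^2)\le-C^{-1}\big[E(y_0,y_1)+\eta^2\big].
\end{equation}

{\bf Step 3.} We prove generation and decay. The equation $\mathcal G_\sigma X=(f_1,g_1,\eta_1,Z_1)$ determines in turn $Z=A_\sigma^{-1}Z_1$, $g=f_1$ and $\eta=-\beta\eta_1-(\alpha-m/\beta)y_1(1)$. It then determines $f$ by four integrations from
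\[
f^{(4)}=-g_1,\qquad f'''(1)=\phi'''(1)+\frac m\beta y_1(1)-\eta,\qquad f''(1)=f'(0)=f(0)=0.
\]
By Lemma \ref{errors}, $\phi'''(1)$ and $\psi(1)$ are bounded functionals of $Z_1$, so $\mathcal G_\sigma^{-1}$ is bounded. By Lemma \ref{semigroup}(i), $\mathcal G_\sigma$ generates a semigroup which is contractive for $\langle\cdot,\cdot\rangle_V$.

Let $X_0\in D(\mathcal G_\sigma)$ and $X(t)=e^{\mathcal G_\sigma t}X_0$. Integration of (\ref{Vdot}) gives $\int_0^\infty[E(y_0,y_1)+\eta^2]dt\le CV(X_0)$. The last component of $X(t)$ is $Z(t)=e^{A_\sigma t}Z(0)$, so Lemma \ref{errors} gives $\int_0^\infty\|Z(t)\|_{\mathbf K}^2dt\le CV(X_0)$. Hence $\int_0^\infty V(X(t))dt\le CV(X_0)$, and Lemma \ref{semigroup}(ii) applies.
\end{proof}

We can now prove the main theorem, \cite[Theorem 3.3]{Mei}.

\begin{theorem}\label{main}
Let $m,\alpha,\beta,c,\gamma>0$, let $v:H^2\times L^2\to\R$ be continuous, and let $d\in L^\infty(0,\infty)$ or $d\in L^2(0,\infty)$. Prescribe any initial values
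\[
(w,w_t,l,l_t,z,z_t,\eta,\mu)\big|_{t=0}\in H_E^2\times L^2\times(H_L^2\times L^2)^2\times\R^2
\]
with $z(1,0)=l(1,0)-w(1,0)$. Then the closed-loop system {\rm(\ref{plant}), (\ref{estimator}), (\ref{control})} has a unique solution. For all $t\ge0$ it satisfies $z(1,t)=l(1,t)-w(1,t)$ and
\begin{equation}\label{decay}
\|w_t(\cdot,t)\|^2+\|w_{xx}(\cdot,t)\|^2+|\eta(t)|^2\le Me^{-\omega t}.
\end{equation}
Here $\eta$ is given by {\rm(\ref{scalars})}, $\omega>0$ depends only on $m,\alpha,\beta,c,\gamma$, and $M$ depends only on these numbers and on the initial values. Moreover, the function
\begin{align*}
S(t)={}&\|l_t(\cdot,t)\|^2+\|l_{xx}(\cdot,t)\|^2+\|z_t(\cdot,t)\|^2+\|z_{xx}(\cdot,t)\|^2\\
&+\gamma\big(|l_x(0,t)|^2+|z_x(0,t)|^2\big)+|l_t(1,t)-w_t(1,t)|^2
\end{align*}
is bounded on $[0,\infty)$. If $v(0,0)=0$ and $d\in L^2(0,\infty)$, then $S(t)\to0$ as $t\to\infty$.
\end{theorem}

\begin{proof}
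With $p,q$ as in (\ref{change}), put $X=(w,w_t,\eta,(p,p_t,0))$ and $Q=(q,q_t,\mu)$. This maps the states that satisfy $z(1)=l(1)-w(1)$ isomorphically onto $\mathcal X_0\times\mathbf K_1$. When tested with $\rho\in C_c^\infty(0,\infty)$, equations (\ref{error})--(\ref{etaeq}) and the definitions of $\eta,\mu$ say exactly that $X_\rho\in D(\mathcal G_0)$, $Q_\rho\in D(A_1)$, and that
\begin{equation}\label{cascade}
\dot X=\mathcal G_0X,\qquad\dot Q=A_1Q-(0,0,F)
\end{equation}
hold in the sense of Lemma \ref{semigroup}(iii). Thus solutions of the closed loop correspond one-to-one to continuous solutions of (\ref{cascade}).

The first equation does not contain $F$. By Theorem \ref{linear} and Lemma \ref{semigroup}(iii), its only solution is $X(t)=e^{\mathcal G_0t}X(0)$, which decays exponentially. This gives (\ref{decay}), and $X(t)\in\mathcal X_0$ gives $z(1,t)=l(1,t)-w(1,t)$.

The function $t\mapsto v(w(\cdot,t),w_t(\cdot,t))$ is now known. It is continuous and tends to $v(0,0)$, so it is bounded. By Lemmas \ref{semigroup}(iii) and \ref{errors}, the second equation in (\ref{cascade}) has a unique solution, and for some $\nu>0$,
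\[
\|Q(t)\|_{\mathbf K}\le Ce^{-\nu t}\|Q(0)\|_{\mathbf K}+C\int_0^te^{-\nu(t-\tau)}\big[|v(w(\cdot,\tau),w_t(\cdot,\tau))|+|d(\tau)|\big]d\tau.
\]
By H\"older's inequality, the convolution of $e^{-\nu t}$ with a function in $L^\infty(0,\infty)$ or $L^2(0,\infty)$ is bounded. It tends to zero if the function is in $L^2(0,\infty)$, or is bounded and tends to zero, as one sees by splitting the integral at $t/2$. So $Q$ is bounded, and $Q(t)\to0$ when $v(0,0)=0$ and $d\in L^2(0,\infty)$. Finally, $l=w+q$ and $z=p+q$ imply $S(t)\le C(\|X(t)\|_{\mathcal X}^2+\|Q(t)\|_{\mathbf K}^2)$, which proves the assertions about $S$.
\end{proof}

\begin{remark}\label{data}
The value $\mu(0)$ is not listed among the data in \cite[Theorem 3.3]{Mei}, but the proof there uses it as part of the initial state of $q$. Since Theorem \ref{main} provides a solution for every real $\mu(0)$, this value must be prescribed for uniqueness to hold.

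Requiring $\eta$ and $\mu$ to be continuous does not narrow the class of solutions. Indeed, put $k=\alpha-m/\beta$ and $\zeta=\beta\eta+kw(1,\cdot)$. From (\ref{error}), (\ref{tips}), (\ref{etaeq}), and (\ref{green}) with $h=x$, we obtain in the sense of distributions
\[
\beta\dot\zeta+\zeta=kw(1,t),\qquad\frac d{dt}\Big[\mu+\int_0^1xq_t\,dx+cq_x(0,t)\Big]=-\gamma q_x(0,t)-F(t).
\]
Both right-hand sides are locally integrable on $[0,\infty)$. Hence $\zeta$ and the bracket are continuous there, and so are $\eta$ and $\mu$.
\end{remark}

\section{Concluding remarks}

The decay estimates of this paper all come from the energy identity and inequality (\ref{Rdot}). With $a=-1$ the inequality has no terms at the tip, so one argument covers both error systems. With $a=1$ it supplies the negative term $-\frac12y_{xx}(0,t)^2$, which, together with the dissipation of the error, absorbs the coupling. The method does not give the Riesz basis properties or the eigenvalue asymptotics found in \cite{Mei}. Those are of independent interest, but the stabilization theorems do not need them.

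\section{Appendix}

Suppose that $F=0$ and that only $w_{xx}(0,t)$ is measured. In this case the controller of \cite{Mei} consists of the $l$-part of (\ref{estimator}) and the feedback
\begin{equation}\label{control0}
u(t)=-\alpha l_t(1,t)+\beta l_{xxxt}(1,t).
\end{equation}
The following result is \cite[Theorem 6.2]{Mei}.

\begin{theorem}
Let $m,\alpha,\beta,c,\gamma>0$ and $F=0$. Consider the closed loop formed by {\rm(\ref{plant})}, the $l$-part of {\rm(\ref{estimator})}, and {\rm(\ref{control0})}. Its state
\[
W=\Big(w,\ w_t,\ -l_{xxx}(1,t)+\frac m\beta w_t(1,t),\ \big(l-w,\ l_t-w_t,\ m(l-w)_t(1,t)\big)\Big)
\]
evolves by an exponentially stable $C_0$-semigroup on $\mathcal X_1$. In particular, $(w,w_t)$ and $(l,l_t)$ decay exponentially in $H^2\times L^2$.
\end{theorem}

\begin{proof}
The estimated state is now $y=l$. The error $\xi=w-l$ satisfies (\ref{error}) and $m\xi_{tt}(1,t)=\xi_{xxx}(1,t)$. By (\ref{control0}), the quantity $\eta=-y_{xxx}(1,t)+\frac m\beta y_t(1,t)$ satisfies (\ref{etaeq}). So the closed loop is $\dot X=\mathcal G_1X$, where $X=(w,w_t,\eta,Z)$, $Z=(\xi,\xi_t,\mu)$ and $\mu=m\xi_t(1,t)$. We have $W=(w,w_t,\eta+\mu/\beta,-Z)$, and the map $X\mapsto W$ is an isomorphism of $\mathcal X_1$. The result follows from Theorem \ref{linear}.
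\end{proof}

\end{document}
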